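# How Many Follow-Up Decisions Does Safeability Need? ACAS X Games with a Bounded Climb Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ACAS X advisory is *safeable* if later advisories can still make it safe. The verified safeable regions plan one follow-up ahead and are formulas of real arithmetic. We ask how many follow-up decisions are needed against a vertically accelerating intruder at a constant closure rate, once the ownship's own climb rate is bounded.

Let the ownship have rate bound $V$ and acceleration bound $a$, let the intruder have acceleration bound $c$, and put $h_*=\frac{V^2}{2}\left(\frac1c-\frac1a\right)_+$. If the required vertical separation is at least $h_*$, no follow-up is needed. Below this threshold, one follow-up is needed and suffices for a puck of radius zero. For a puck of positive radius and sufficiently fast closure, no finite number suffices, and no formula of real arithmetic describes the winning region, even up to a null set. For a full-dimensional class of steep encounters we find the winning region exactly, and its boundary contains a logarithm. On a family of critical encounters we show that allowing only $k$ follow-ups costs a margin of order $1/k$, with a sharp constant.

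## 1 Introduction

An airborne collision avoidance system tells a pilot to climb or descend so that no intruder enters a puck of radius $r_p=500$ ft and half-height $h_p=100$ ft around the ownship. Such an entry is a near mid-air collision (NMAC). The advisories of ACAS X have been checked against regions of the state space in which an NMAC is provably avoidable [1, 2]. Soundness of a region justifies the advisories that it accepts. To interpret a rejection, one also needs to know whether the region contains every encounter that the ownship can win.

### 1.1 Safeability and Relative Advisories

Jeannin et al. [2] introduced safeability for an intruder in straight flight. Cleaveland, Mitsch and Platzer [1] extended it to a hybrid game in which the intruder accelerates vertically. Their definition allows any number of subsequent advisories, while their regions provide for one.

They also express advisories as climb rates *relative* to the intruder. The winning strategy of [1, Section 4] cancels the intruder's acceleration for as long as the advisory stands, so the ownship's own climb rate grows without bound. The actual advisories are absolute, and the strongest demands 2,500 ft/min [1, Table 1]. This suggests the following question.

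> If the ownship's climb rate is bounded, how many follow-up decisions are needed to win every encounter that can be won?

### 1.2 Zero, One, or Unboundedly Many

Let $S_k$ be the set of states that can be won with $k$ follow-ups, and let $W$ be the full winning region. A follow-up is a scheduled decision based on the state observed at that moment. It counts even if it confirms the current advisory. Section 2 gives the definitions. For closure rate $r_v$, put
$$
h_*=\frac{V^2}{2}\Big(\frac1c-\frac1a\Big)_+,\qquad b=\frac{ac}{a+c},\qquad d=\frac{2r_p}{r_v}.
$$
Thus $d$ is the duration of the horizontal conflict.

**Theorem 1.1 (Number of follow-ups).** *Fix $a,c,V,h_p,r_v>0$ and $r_p\ge0$ in Model 1.*

1. *If $h_p\ge h_*$, then $S_0=W$.*
2. *If $h_p<h_*$ and $r_p=0$, then $S_0\subsetneq S_1=W$.*
3. *Suppose that $h_p<h_*$, that $r_p>0$, and that $r_v$ is large enough for*
$$
\Big(\frac c2+b\Big)d^2+\frac{2cV}{a}\,d<2(h_*-h_p). \tag{1}
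$$
*Then $S_0\subsetneq S_1\subsetneq S_2\subsetneq\cdots$. Neither $W$ nor $\bigcup_kS_k$ agrees up to a null set with a semialgebraic set.*

By the Tarski–Seidenberg theorem, every first-order formula of real arithmetic defines a semialgebraic set. Part 3 therefore also rules out an exact region in the quantified, "implicit" style of [1, 2].

Section 2 sets up the game, and Section 3 proves parts 1 and 2. Section 4 solves steep encounters exactly, and Section 5 determines the cost of having only $k$ follow-ups. Together they prove part 3.

## 2 Overview of the Modeling Approach

### 2.1 Dynamics

A state is $(r,h,v_o,v_i)$. As in [1], $r$ is the horizontal separation and $h$ is the intruder's altitude relative to the ownship. We keep the two climb rates separate because only $v_o$ is bounded.

**Model 1 (Bounded-rate ownship and vertically maneuvering intruder).**
$$
\begin{array}{r|l}
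\text{ownship}& |a_o|\le a,\quad |v_o|\le V\\
\text{intruder}& |a_i|\le c\\
\text{motion}& \dot r=-r_v,\quad \dot h=v_i-v_o,\quad \dot v_o=a_o,\quad \dot v_i=a_i\\
\neg\text{NMAC}& |r|>r_p\ \lor\ |h|>h_p
\end{array}
$$

Controls are measurable, and derivatives are understood almost everywhere. The *conflict window* of a state is the interval $J=\{\tau\ge0:|r-r_v\tau|\le r_p\}$.

### 2.2 Advisories

An *advisory* is any ownship control $a_o(\cdot)$ that respects the two bounds. The ownship *climbs* if it uses $a_o=a$ until $v_o=V$ and then holds that rate. It *dives* if it does the opposite. The intruder climbs when $a_i=c$ and dives when $a_i=-c$.

**Definition 2.1 (Safeable with $k$ follow-ups).** A state is in $S_0$ if some advisory avoids an NMAC against every intruder control. It is in $S_{k+1}$ if there are an advisory and a time $\epsilon\ge0$ such that, against every intruder control, no NMAC occurs in $[0,\epsilon]$ and the state at time $\epsilon$ is in $S_k$.

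A state is in $W$ unless the intruder has a nonanticipative strategy that forces an NMAC against every ownship control. Nonanticipative means that the intruder's control up to any time depends only on the ownship's control up to that time.

Taking $\epsilon=0$ shows that $S_k\subseteq S_{k+1}$. A strategy with $k$ follow-ups can be played against a nonanticipative strategy one stage at a time, so $S_k\subseteq W$.

### 2.3 Margins

If both aircraft climb, the ownship is above the intruder by $U(\tau)$ after time $\tau$. If both dive, it is below by $D(\tau)$. Here
$$
\begin{aligned}
U(\tau)&=-h+\int_0^\tau\big(\min(V,v_o+as)-v_i-cs\big)\,ds,\\
D(\tau)&=h+\int_0^\tau\big(v_i-cs-\max(-V,v_o-as)\big)\,ds .
\end{aligned}
$$
Climbing or diving is therefore safe in the region
$$
C\ \equiv\ \big(\forall\tau\in J\ \ U(\tau)>h_p\big)\ \lor\ \big(\forall\tau\in J\ \ D(\tau)>h_p\big),
$$
and $C\subseteq S_0$. The sum of the margins depends only on $\tau$ and $v_o$, and
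$$
U(\tau)+D(\tau)\le2\int_0^\infty\big(\min(V,as)-cs\big)_+\,ds=2h_* . \tag{2}
$$
If $c<a$, equality holds at $v_o=0$ and $\tau=V/c$.

Fix times $T_1\le T_2$ in the initial conflict window. Along a play, write $\tau_j=T_j-t$ and
$$
\sigma=h_p-U(\tau_2),\qquad D_1=D(\tau_1),\qquad x=V+v_o,\qquad \rho=\tau_2+\frac xa,\qquad m(\rho)=\min(2V,a\rho).
$$
We call $\sigma$ the intruder's *slack*, and we call a time *tight* if $\sigma=0$. Note that $0\le x\le2V$ and that $\rho$ is nonincreasing. Differentiation gives
$$
\begin{aligned}
\dot\sigma&=\pi-(c-a_i)\tau_2,\qquad\text{where }\ \pi=(-\dot\rho)\,(m(\rho)-x)\ge0,\\
\dot D_1&=(c+a_i)\tau_1-(a+a_o)\min(\tau_1,x/a).
\end{aligned} \tag{3}
$$
In particular, $D_1$ cannot increase while the intruder dives.

**Lemma 2.2 (Greedy intruder).**

*(a) If $\sigma\ge0$ and $D_1\le h_p$ at time $T_1$, the intruder forces an NMAC by climbing from then on.*

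*(b) If $\sigma(0)\ge0$, the intruder has a nonanticipative strategy on $[0,T_1]$ that keeps $\sigma\ge0$ and dives whenever $\sigma>0$.*

*Proof.* (a) At time $T_1$ we have $h=D_1\le h_p$. Climbing keeps $\sigma\ge0$, so $h\ge-h_p$ at time $T_2$. By continuity, $|h|\le h_p$ at some time in $[T_1,T_2]$.

(b) We use Skorokhod's reflection map [3]. Put
$$
Y(t)=\sigma(0)+\int_0^t(\pi-2c\tau_2),\qquad L(t)=\max_{s\le t}\,(-Y(s))_+ .
$$
Then $0\le\dot L\le2c\tau_2$, and $L$ grows only when $Y+L=0$. The control $a_i=-c+\dot L/\tau_2$ is admissible and nonanticipative. By (3), it gives $\sigma=Y+L\ge0$. ∎

## 3 Safeability for a Strong Intruder or an Instantaneous Conflict

In these two cases the intruder can aim at a single instant of the window.

**Theorem 3.1 (Strong intruder: no follow-up).** *If $h_p\ge h_*$, then $C=S_0=W$.*

*Proof.* Take a state outside $C$. The closed sets $\{\tau\in J:U(\tau)\le h_p\}$ and $\{\tau\in J:D(\tau)\le h_p\}$ are nonempty, and by (2) they cover the interval $J$. Hence they share a point $T$.

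Let the intruder play greedily with $T_1=T_2=T$. We have $D_1\le h_p$ initially, and by (2) also at every tight time. After the last tight time, or throughout if there is none, the intruder dives. Thus $D_1(T)\le h_p$, and Lemma 2.2(a) gives an NMAC. ∎

**Theorem 3.2 (Instantaneous conflict: one follow-up).** *If $h_p<h_*$ and $r_p=0$, then $C=S_0\subsetneq S_1=W$.*

*Proof.* Take a state outside $C$, so that $J=\{T\}$ and $U(T),D(T)\le h_p$. Against any fixed advisory, $a_i\equiv c$ gives $h(T)\ge-h_p$, and $a_i\equiv-c$ gives $h(T)\le h_p$. Some constant $a_i$ therefore causes an NMAC. Hence $S_0=C$.

The intruder has no influence on $U(T-t)+D(T-t)$. Suppose some advisory raises this sum above $2h_p$ at a time $t$, necessarily before $T$. The state at time $t$ is then in $C$, so the initial state is in $S_1$. If no advisory does so, the greedy intruder wins as in Theorem 3.1. Thus $S_1=W$.

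Finally, the state $h=v_o=v_i=0$ is outside $C$ for large $T$. Level flight until $T-t=V/c$ makes the sum equal to $2h_*>2h_p$, so this state is in $S_1$. ∎

## 4 Safeability for Steep Encounters

When the conflict has positive duration, the intruder can sweep through the ownship's altitude from below. The ownship can escape above it at the end of the window or below it at the start. Keeping both threats alive forces the intruder to give up vertical speed, at a rate inversely proportional to the remaining time. This is where the logarithm comes from.

### 4.1 Model

In Sections 4 and 5 we assume
$$
c<a,\qquad 0<d<\tau_*:=\frac Va+\frac Vc .
$$
Both follow from (1) when $r_p>0$. Put $\gamma=c/(a+c)<1/2$, so that
$$
b=a\gamma=c(1-\gamma)=V/\tau_* .
$$
We consider states with $r>r_p$ and take $[T_1,T_2]=J$. On $[0,T_1]$ we then have $\rho\ge\tau_2=\tau_1+d\ge d$. Also, $m(\rho)=2V$ for $\rho\ge\tau_*$.

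The largest climb rate that the intruder can still attain by time $T_2$ is
$$
\omega=v_i+c\tau_2,\qquad\text{with }\ \dot\omega=a_i-c\le0 .
$$
Evaluating the margins gives
$$
\begin{aligned}
U(\tau_2)&=-h-(V+v_i)\tau_2-\frac c2\tau_2^2-\frac{x^2}{2a}+\int_0^\rho m,\\
D(\tau_1)&=h+(V+v_i)\tau_1-\frac c2\tau_1^2-\frac{x^2}{2a}+\frac{(x-a\tau_1)_+^2}{2a}.
\end{aligned}
$$
Add these and use $x^2/a+c\tau_1^2=b(\rho-d)^2+(x-c\tau_1)^2/(a+c)$. The result is
$$
D_1-h_p=\sigma+d\,\big(G(\rho)-\omega\big)-E, \tag{4}
$$
where
$$
G(\rho)=\frac1d\Big(\int_0^\rho m-b(\rho-d)^2-2h_p\Big)-V+\frac{cd}2,\qquad
E=\frac{(x-c\tau_1)^2}{a+c}-\frac{(x-a\tau_1)_+^2}{2a}.
$$
Since $c<a$, we have $E\ge0$, with equality when $x=c\tau_1$. Define
$$
\omega_*=G(\tau_*)=\frac{2(h_*-h_p)}d+V+\Big(\frac c2-b\Big)d,
\qquad
\Lambda(\rho)=\begin{cases}G(\rho)&\text{if } d\le\rho\le\tau_*,\\[2pt] \omega_*+2V\ln(\rho/\tau_*)&\text{if }\rho\ge\tau_*.\end{cases}
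$$
We have $G'-m/\rho=(\rho-d)(m/\rho-2b)/d$. The ratio $m/\rho$ is nonincreasing and equals $2b$ at $\tau_*$. Consequently
$$
\Lambda'=\max(G',\,m/\rho),\qquad \Lambda\ge G, \tag{5}
$$
and $\Lambda-G$ is strictly increasing on $[\tau_*,\infty)$.

We also need a bound on how much slack the ownship can give away. The quantity $x-a\rho/2$ has derivative $(a+a_o)/2\ge0$. So on a time interval that starts with values $(\rho,x)$ and ends with value $\rho'$,
$$
\int\pi\,dt\le\int_{\rho'}^{\rho}m-\int_0^{\rho-\rho'}\Big(x-\frac{as}2\Big)_+ds . \tag{6}
$$
Equality holds for a dive, possibly followed by a segment with $a_o=a$. If $\rho-\rho'\ge2x/a$, the last integral equals $x^2/a$.

### 4.2 Explicit Formulation of the Safeable Region

Define
$$
\theta=\frac Vc+\sqrt{\Big(\tau_2-\frac Vc\Big)^2-\frac\sigma c-\frac{V^2-v_o^2}{ac}} .
$$
This is the larger root of
$$
c(\tau_2^2-\theta^2)=\sigma+2V(\rho-\theta)-x^2/a . \tag{7}
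$$
For the states below, if both aircraft dive, the slack is zero when the remaining time $\tau_2$ reaches $\theta$.

**Definition 4.1 (Steep encounter).** A state is *steep* if the following hold.

- (S1) $\tau_2\ge\tau_*$ and $\sigma\ge0$, and $\theta$ is real with $\theta\ge\tau_*$.
- (S2) $v_o=-V$ or $\sigma\ge8cV\tau_2/a$.
- (S3) $v_i+V\ge c(\tau_2+d)$.

**Theorem 4.2 (Steep encounters: exact safeable region).** *Let $c<a$ and $0<d<\tau_*$. For a steep state, membership in $W$ and membership in $\bigcup_kS_k$ are both equivalent to*
$$
\boxed{\ v_i-c\tau_2+2c\theta\ <\ \omega_*+2V\ln\frac{\theta}{\tau_*}\ } \tag{8}
$$
*If (8) holds, the ownship wins using only the advisories dive and climb, with at most two reversals. If (8) fails, the intruder wins even without (S3).*

Write $\hat\omega=\omega-2c(\tau_2-\theta)$ for the left side of (8), evaluated at the initial state. Then (8) reads $\hat\omega<\Lambda(\theta)$.

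Under (S1) and (S2) we have $T_2-\theta\ge x/a$. This is clear if $x=0$. Otherwise (7) gives $T_2-\theta\ge\sigma/(2cT_2)\ge4V/a$.

### 4.3 The Ownship's Winning Strategy

A *plan* consists of an advisory and times $0=t_0\le t_1\le\dots\le t_k$ such that $\rho=\tau_*$ and $x=c\tau_1$ at time $t_k$. At each follow-up $t_j$ with $j\ge1$, the ownship acts as follows:
$$
\begin{cases}
\text{climb for good}&\text{if }\sigma<0,\\
\text{continue the advisory}&\text{if }\sigma\ge0\text{ and }j<k,\\
\text{dive for good}&\text{if }\sigma\ge0\text{ and }j=k.
\end{cases}
$$
For $0\le j<k$ put $A_j=T_2-t_j$ and $\Pi_j=\int_{t_j}^{t_{j+1}}\pi$, except that $\sigma(0)$ is added to $\Pi_0$. These numbers do not depend on the intruder's control.

**Lemma 4.3 (Winning plans).** *Start in a steep state. Suppose $R_0\ge\dots\ge R_{k-1}\ge d$ satisfy $c(A_j^2-R_j^2)=\Pi_j$ and*
$$
\omega(0)-2c\sum_j(A_j-R_j)<\omega_* .
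$$
*Then the plan avoids an NMAC, and the state is in $S_k$.*

*Proof.* At time $t_k$ we have $c\tau_1=V-bd>0$, so all follow-ups precede the conflict. Condition (S3) persists under every intruder control. For $t\le t_k$ it gives
$$
v_i+c\tau_1\ge2c\tau_1+2cd-V\ge V .
$$
Hence $U$ is nonincreasing on the window, and climbing is safe whenever $\sigma<0$.

Now suppose that $\sigma\ge0$ at every follow-up. On $[t_j,t_{j+1}]$ let $Q=\omega-\sigma/R_j$. By (3),
$$
\dot Q=\frac{(c-a_i)(\tau_2-R_j)-\pi}{R_j}\le\frac{2c(\tau_2-R_j)_+-\pi}{R_j}.
$$
So the change of $Q$ over this stage is at most
$$
\frac{c(A_j-R_j)^2-\Pi_j}{R_j}=-2c(A_j-R_j),
$$
where for $j=0$ the change is measured from $\omega(0)$. Replacing $R_j$ by $R_{j+1}$ at a follow-up does not increase $Q$. At time $t_k$ we obtain $\omega-\sigma/d\le Q<\omega_*$, and (4) gives $D_1>h_p$.

At that time $x\le a\tau_1$, so a dive reaches the rate $-V$ before the window begins. Also $v_i-c\tau_2\ge-V$. Thus $D$ is nondecreasing on the window, and diving is safe. ∎

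*Proof of Theorem 4.2, sufficiency.* The ownship dives until $\tau_2=\tau_*$. It schedules follow-ups when $\tau_2$ takes the values $\theta=\rho_1>\dots>\rho_{k-1}=\tau_*$. It then climbs until $x=c\tau_1$, which happens at $x=V-bd$, and takes the last follow-up. During this climb $\rho$ stays equal to $\tau_*$.

Equations (6) and (7) give $R_0=\theta$. For $1\le j\le k-2$ we have $A_j=\rho_j$ and
$$
\Pi_j=2V(\rho_j-\rho_{j+1})\le c(\rho_j^2-\rho_{j+1}^2).
$$
Hence $R_j\in[\rho_{j+1},\rho_j]$, and
$$
2c(A_j-R_j)=\frac{2\Pi_j}{A_j+R_j}\ge\frac{2V(\rho_j-\rho_{j+1})}{\rho_j}.
$$
In the last stage $\Pi_{k-1}=0$ and $R_{k-1}=\tau_*$.

If all gaps $\rho_j-\rho_{j+1}$ are at most $\epsilon$, the displayed lower bounds sum to at least $2V\ln(\theta/\tau_*)-2V\epsilon/\tau_*$. By Lemma 4.3, the plan wins whenever
$$
\hat\omega<\Lambda(\theta)-2V\epsilon/\tau_* . \tag{9}
$$
Under (8), this holds for small $\epsilon$. The advisories issued form an initial part of the sequence dive, climb, dive. ∎

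### 4.4 The Intruder's Winning Strategy

We must show that no other ownship maneuver, however often it reverses, costs the intruder more speed. A *block* is a subinterval of $[0,T_1]$ with tight endpoints in which the intruder first dives and then climbs. Either part may be empty. For $\rho\ge\rho'\ge\tau_*$ put
$$
\nu(\rho,\rho')=\rho-\sqrt{\rho^2-2\tau_*(\rho-\rho')} .
$$
The radicand is at least $\rho'^2$. Moreover $\nu(2\rho-\nu)=2\tau_*(\rho-\rho')$ and $0\le\nu\le\min(\rho-\rho',2\tau_*)$.

**Lemma 4.4 (Cost of a block).** *Suppose that over a block $\rho$ falls to $\rho'$ and $\omega$ falls by $\Delta$. For every ownship control,*
$$
\Delta\le\max\Big\{G(\rho)-G(\rho'),\ \frac2{\rho+\rho'}\int_{\rho'}^\rho m\Big\}\le\Lambda(\rho)-\Lambda(\rho'). \tag{10}
$$
*The second inequality is strict if $\rho>\max(\rho',\tau_*)$. If $\rho'\ge\tau_*$, then also $\Delta\le2b\,\nu(\rho,\rho')$.*

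*Proof.* Let the block start with $\tau_2=A$, so that $\rho=A+x/a$. Let the intruder's dive last for time $n\le A-d$. Put
$$
N=\rho-\rho',\qquad\mu=cn/b,\qquad\lambda=\min(\mu,N).
$$
Then $\Delta=2cn=2b\mu$.

Both endpoints are tight, so (3) gives $\int\pi=cn(2A-n)$. The function $s\mapsto cs(2A-s)$ has slope at least $2cd$ on $[0,n]$. Comparing its values at $n=(1-\gamma)\mu$ and at $(1-\gamma)\lambda$ yields
$$
\int\pi\ge b\lambda\big(2A-(1-\gamma)\lambda\big)+2bd(\mu-\lambda).
$$
Since $2\gamma\lambda\le N$, the last integral in (6) is at least
$$
\int_0^{2\gamma\lambda}\Big(x-\frac{as}2\Big)ds=b\lambda\Big(\frac{2x}a-\gamma\lambda\Big).
$$
Substituting both bounds into (6) gives
$$
b\lambda(2\rho-\lambda)+2bd(\mu-\lambda)\le\int_{\rho'}^\rho m . \tag{11}
$$

If $\mu\le N$, then $\lambda=\mu$ and $2\rho-\lambda\ge\rho+\rho'$, so $\Delta\le\frac2{\rho+\rho'}\int m$. If $\mu>N$, then (11) rearranges to $\Delta\le G(\rho)-G(\rho')$. This proves the first inequality in (10).

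For the second, let $\bar\rho=(\rho+\rho')/2$. Since $m(s)/s$ is nonincreasing,
$$
\int_{\rho'}^\rho\frac{m(s)}s\,ds-\frac1{\bar\rho}\int_{\rho'}^\rho m
=\frac1{\bar\rho}\int_{\rho'}^\rho(\bar\rho-s)\Big(\frac{m(s)}s-\frac{m(\bar\rho)}{\bar\rho}\Big)ds\ge0 .
$$
Now apply (5). Strictness follows because, above $\tau_*$, the ratio $m(s)/s$ strictly decreases and $\Lambda-G$ strictly increases.

Finally, let $\rho'\ge\tau_*$. Then $\int m=2b\tau_*N\le bN(2\rho-N)$, so (11) excludes $\mu>N$. It now reads $\mu(2\rho-\mu)\le2\tau_*N$ with $\mu\le\rho$, and hence $\mu\le\nu(\rho,\rho')$. ∎

*Proof of Theorem 4.2, necessity.* Assume (S1), (S2) and $\hat\omega\ge\Lambda(\theta)$. The intruder plays greedily. We show that $\omega\ge\Lambda(\rho)$ at the first tight time and at all later ones. Write $\rho_0,x_0,\sigma_0$ for the initial values.

*The first tight time.* At time $T_2-\theta<T_1$ we have $\rho\ge\theta$. The bound (6) only grows if $\rho'$ is lowered to $\theta$, so
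$$
\int_0^{T_2-\theta}\pi\le2V(\rho_0-\theta)-x_0^2/a .
$$
By (7), an uninterrupted dive exhausts the slack by this time. So there is a first tight time $t'$, and $B:=T_2-t'\ge\theta$. Put $\rho'=\rho(t')\ge B$.

We claim that $\rho_0-\rho'\ge2x_0/a$. This is clear if $x_0=0$. Otherwise $t'\ge\sigma_0/(2cT_2)\ge4V/a$, and the claim follows from $\rho_0-\rho'\ge t'+(x_0-2V)/a$.

Now (6) and (7) give
$$
c(T_2^2-B^2)\le\sigma_0+2V(\rho_0-\rho')-\frac{x_0^2}a=c(T_2^2-\theta^2)-2V(\rho'-\theta).
$$
With $q=c(B-\theta)/V\ge0$, and using $c\theta\ge V$, this says
$$
\frac{\rho'}\theta\le1+q+\frac{V}{2c\theta}\,q^2\le e^q .
$$
Therefore $\omega(t')=\hat\omega+2Vq\ge\Lambda(\theta)+2V\ln(\rho'/\theta)=\Lambda(\rho')$.

*Later tight times.* Consider the Lipschitz function $Z=\omega-\Lambda(\rho)$. At almost every tight time $\dot\sigma=0$. There, by (3), (5) and $m\le a\rho$,
$$
c-a_i=(-\dot\rho)\,\frac{m-x}{\rho-x/a}\le(-\dot\rho)\,\frac m\rho\le(-\dot\rho)\,\Lambda'(\rho),
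$$
so $\dot Z\ge0$. Each maximal open interval of non-tight times between two tight times is the interior of a block. By Lemma 4.4, the change of $Z$ across it is nonnegative. Integrating $\dot Z$ over the tight set and these intervals shows that $Z\ge0$ at every tight time.

At the last tight time in $[0,T_1]$, (4) and (5) give $D_1\le h_p$. The intruder dives from then until $T_1$, so $D_1(T_1)\le h_p$. Lemma 2.2(a) gives an NMAC. ∎

### 4.5 Consequences for Safe Regions

**Corollary 4.5 (No exact region in real arithmetic).** *Assume $r_p>0$ and (1). No set between $\bigcup_kS_k$ and $W$ agrees up to a null set with a semialgebraic set.*

*Proof.* Use coordinates $(\tau_2,\theta,v_o,v_i)$ with $\tau_2,\theta>\tau_*$ and $|v_o|<V$. By (7) and the formula for $U(\tau_2)$, the state is a polynomial function of these coordinates. This map is a diffeomorphism onto its image. Consider the surface
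$$
v_i=c\tau_2-2c\theta+\omega_*+2V\ln(\theta/\tau_*). \tag{12}
$$
On it, (S3) reads $\Lambda(\theta)+V\ge c(2\theta+d)$. Condition (1) is exactly the strict form of this inequality at $\theta=\tau_*$, so the strict form also holds for $\theta$ slightly larger. For such $\theta$ and large $\tau_2$, conditions (S1) and (S2) hold strictly, since $\sigma=c\tau_2^2+O(\tau_2)$.

Thus an open piece of the surface has a neighborhood of steep states. By Theorem 4.2, these are won on one side and lost on the other. A semialgebraic set that agrees with this division almost everywhere has that piece in its boundary.

The boundary of a semialgebraic set lies in the zero set of a nonzero polynomial. Substitute (12) into that polynomial and fix generic $\tau_2$ and $v_o$. This yields a nonzero polynomial $P$ with $P(\theta,\ln\theta)=0$ on an interval. By analyticity, $P(e^s,s)=0$ for all real $s$. This is impossible, because the term with the highest power of $e^s$ dominates as $s\to\infty$. ∎

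In the relative-rate model of [1], enough range makes a climb advisory safe. A rate bound reverses this.

**Corollary 4.6 (Distant encounters are lost).** *Let all constants of Model 1 be positive, and fix $h,v_o,v_i$. For all sufficiently large $r$, the state is outside $W$.*

*Proof.* Decreasing $c$ or $r_p$ only helps the ownship, so we may assume $c<a$ and $d<\tau_*$. As $r\to\infty$,
$$
\sigma=\tfrac c2\tau_2^2+O(\tau_2),\qquad\theta=\tau_2/\sqrt2+O(1),\qquad\hat\omega=(\sqrt2-1)\,c\tau_2+O(1).
$$
Eventually (S1) and (S2) hold and (8) fails. ∎

## 5 Safeability with a Bounded Number of Follow-Ups

### 5.1 Model

Fix $T>\tau_*$. The *critical states* are those with $\tau_2=T$, $v_o=-V$ and $\sigma=0$. The ownship is descending at its limit, and a climb would just fail at the end of the window. These states form a line parametrized by $\omega$, on which $\theta=T$ and $\hat\omega=\omega$. We assume
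$$
\Lambda(T)+V>c(2T+d), \tag{13}
$$
so that critical states with $\omega$ near $\Lambda(T)$ are steep.

### 5.2 Asymptotic Formulation of the Safeable Region

Let $\omega_k$ be the supremum of $\omega$ over the critical states in $S_k$.

**Theorem 5.1 (Critical encounters: sharp cost of $k$ follow-ups).** *Let $c<a$ and $0<d<\tau_*<T$, and assume (13). With $u=\sqrt{1-\tau_*/T}$,*
$$
\lim_{k\to\infty}k\,\big(\Lambda(T)-\omega_k\big)=K:=4V\,(\operatorname{artanh}u-u)^2>0 .
$$

*Proof.* Put $f(\rho)=\sqrt{V(\rho-\tau_*)/\rho^3}$. The substitution $s=\sqrt{1-\tau_*/\rho}$ gives $\big(\int_{\tau_*}^Tf\big)^2=K$. Uniformly for $\tau_*\le\rho'\le\rho\le T$, with $N=\rho-\rho'$, Taylor expansion gives
$$
2V\ln\frac\rho{\rho'}-2b\,\nu(\rho,\rho')=f(\rho)^2N^2+O(N^3). \tag{14}
$$

*Ownship strategy.* Take a partition $T=\rho_1>\dots>\rho_k=\tau_*$. Write $N_j=\rho_j-\rho_{j+1}$ and $\nu_j=\nu(\rho_j,\rho_{j+1})$. The ownship pulls up briefly before each follow-up.

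For $j<k$, it starts from $\rho=\rho_j$ and $x=0$, climbs until $x=b\nu_j\le2V$, and takes follow-up $j$. It then dives until $\rho=\rho_{j+1}$. By that time $x=0$ again, because $2\gamma\nu_j\le N_j$. From $\rho_k=\tau_*$ it climbs until $x=c\tau_1$ and takes follow-up $k$.

Here $\Pi_0=0$ and $R_0=T$. For $1\le j<k$, equality in (6) gives
$$
A_j=\rho_j-\gamma\nu_j,\qquad\Pi_j=2VN_j-b\gamma\nu_j^2 .
$$
The number $R_j=\rho_j-\nu_j$ lies in $[\rho_{j+1},\rho_j]$. It satisfies $c(A_j^2-R_j^2)=\Pi_j$ and $2c(A_j-R_j)=2b\nu_j$. By Lemma 4.3, every steep critical state with $\omega<\omega_*+\sum_j2b\nu_j$ is in $S_k$.

Fix $\delta>0$ and choose the partition so that $f+\delta$ has the same integral over every part. Then $N_j=O(1/k)$, and (13) and (14) give
$$
\limsup_{k\to\infty}\,k\big(\Lambda(T)-\omega_k\big)\le\Big(\int_{\tau_*}^T(f+\delta)\Big)^2 .
$$
Letting $\delta\to0$ proves the upper bound $K$.

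*Intruder response.* Fix a winning strategy with $k$ follow-ups from a critical state. It divides $[0,T_1]$ into at most $k+1$ stages. The advisory and the length of each stage are determined at its start, so we can build an intruder control stage by stage.

If diving throughout a stage ends it with $\sigma>0$, the intruder does so. Otherwise it dives and then climbs, switching so that the stage ends with $\sigma=0$. Such a switch exists by continuity, since climbing throughout does not decrease $\sigma$. After $T_1$ the intruder climbs.

The tight stage boundaries divide this play into $\ell\le k+1$ blocks, followed by a dive until $T_1$. Let $T=\rho_0\ge\dots\ge\rho_\ell$ be the values of $\rho$ at these boundaries. Let $\Delta_j$ be the loss of $\omega$ in block $j$, and put
$$
e_j=\Lambda(\rho_j)-\Lambda(\rho_{j+1})-\Delta_j\ge0 .
$$
The ownship wins, so Lemma 2.2(a) forces $D_1>h_p$ at $T_1$, and hence also at the last tight boundary. By (4), $\omega<G(\rho_\ell)$ there. Therefore
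$$
\Lambda(T)-\omega(0)>\sum_je_j+(\Lambda-G)(\rho_\ell). \tag{15}
$$

Suppose that, for infinitely many $k$, some such play makes the right side at most $K'/k$, where $K'<K$. Along these plays $(\rho_\ell-\tau_*)_+\to0$. Moreover, the largest length of an intersection $[\rho_{j+1},\rho_j]\cap[\tau_*,T]$ tends to zero. Indeed, the gap in the second inequality of (10) is a continuous function on the compact set $d\le\rho'\le\rho\le T$. It is a lower bound for $e_j$, and it is positive whenever that intersection has positive length.

Fix a small $\delta>0$ and keep only the blocks with $\rho_j\ge\tau_*+\delta$. For large $k$ they lie in $[\tau_*,T]$ and cover $[\tau_*+\delta,T]$, and their values $f(\rho_j)$ are bounded away from zero. Lemma 4.4, (14) and the Cauchy–Schwarz inequality give
$$
\sum_je_j\ge(1-o(1))\sum_jf(\rho_j)^2(\rho_j-\rho_{j+1})^2\ge\frac{1-o(1)}{k+1}\Big(\int_{\tau_*+\delta}^Tf\Big)^2 .
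$$
For small $\delta$ this contradicts $K'<K$. With (15), this proves the lower bound. ∎

*Proof of Theorem 1.1.* Parts 1 and 2 are Theorems 3.1 and 3.2. In part 3, the statement about semialgebraic sets is Corollary 4.5.

Condition (1) implies (13) for $T$ slightly above $\tau_*$. The operation that produces $S_{k+1}$ from $S_k$ does not depend on $k$. So an equality $S_k=S_{k+1}$ would make $\omega_j$ constant for all $j\ge k$, contradicting Theorem 5.1. ∎

## 6 Discussion

**Size of the effect.** For $V=2{,}500$ ft/min, $a=g/3$ and $h_p=100$ ft, the threshold $h_*=h_p$ lies at $c\approx0.15g$. The infinite hierarchy occurs for intruders *weaker* than this. Against a stronger intruder, waiting wins no additional encounter.

As an example, take $V=40$ ft/s, $a=10$ ft/s², $c=2$ ft/s² and the standard puck. Then (1) holds for every $r_v\ge100$ ft/s. At $r_v=125$ ft/s and $T=36$ s, a steep critical state is won exactly when the intruder's climb rate is below about $50.1$ ft/s, and $K\approx1.05$ ft/s. Here, then, a bounded number of follow-ups gives up little margin. In general, (9) bounds the loss on steep states in terms of the spacing of the follow-ups.

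**Formal verification.** Corollary 4.5 concerns the winning region itself. It applies to every sound region written in real arithmetic, including those justified by event-triggered strategies as in [1]. Under (1), each such region omits a set of winnable states of positive measure. An exact region needs a richer language. KeYmaera X supports functions defined by differential equations [4], which is enough to state (8). The proofs above have not been machine-checked.

**Modeling choices.** The bound on $|a_i|$ is strict in [1] and closed here. The strict game lies between our games with bounds $c$ and $c'<c$, and all quantities in (8) are continuous in $c$. Surface (12) therefore bounds its winning region too.

As in [1], the intruder has no rate bound, and Corollary 4.6 relies on this. In a steep encounter, however, its rate stays in $[-V,\omega(0)]$ until the conflict ends. A rate bound that allows this interval does not change who wins that encounter.

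## 7 Related Work

Jeannin et al. [2] introduce safe and safeable regions, and Cleaveland, Mitsch and Platzer [1] prove such regions sound against maneuvering intruders. The puck, the dynamics and the notion of safeability come from these papers. Kouskoulas et al. [5] verify safety for prescribed sequences of vertical maneuvers with uncertain accelerations. Kheterpal, Tang and Jeannin [6] automate the passage from implicit to explicit regions for a given trajectory. These works certify particular maneuvers or strategies, whereas our impossibility results cover all ownship strategies.

Platzer [7] shows that computing winning regions of hybrid games can take transfinitely many steps. Kabra et al. [8, 9] synthesize control envelopes by refining games. The bounded fallback unrolling of [8] is the closest analogue of Definition 2.1, and its authors note that optimal envelopes in real arithmetic need not exist in general. Theorem 1.1 exhibits non-termination and non-definability in a concrete collision avoidance game with a finite horizon and double-integrator dynamics. It also gives the threshold at which they appear for fast closure. We know of no earlier result of this kind for ACAS X.

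Alternating open-loop stages go back to Pontryagin's alternating sums for linear differential games [10]. Convergence rates of algorithms for such games are studied, for example, by Ivanov and Polovinkin [11]. Games with restricted observation times were studied by Melikyan and Chernous'ko [12] and more recently by Maity [13]. Our margins are variants of the predicted miss used in fixed-time pursuit, as in Gutman and Leitmann [14]. The single well-timed decision of Theorem 3.2 is a familiar idea in that setting, and we include it to complete the comparison with conflicts of positive duration.

## 8 Conclusion and Future Work

With a bounded ownship climb rate, the number of follow-ups that safeability needs is governed by $h_*$. It is zero when $h_p\ge h_*$. Otherwise it is one for an instantaneous conflict, and unbounded for every sufficiently short conflict of positive duration. In the last case the winning region cannot be expressed in real arithmetic, although steep encounters have the closed form (8).

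We have not determined the number of follow-ups when $h_p<h_*$ and closure is too slow for (1). Nor have we described all of $W$ below the threshold. These questions remain open, as does a mechanized proof of Theorem 4.2.
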